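# SECOND ORDER NECESSARY CONDITIONS FOR NON-LIPSCHITZ VECTOR OPTIMIZATION PROBLEMS WITH NONZERO SINGULAR MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lee and Kim proved a second order necessary condition for properly efficient solutions of problems with lower semicontinuous objectives and a closed constraint set, assuming that all singular multipliers vanish. We show that it suffices for the nonzero singular multipliers to lie in a suitable open half-space, and we strengthen the conclusion to a bound on second order trade-offs. The new hypothesis can hold when directional metric subregularity fails, even in Hölder form. For a nonzero critical direction, it is the weakest hypothesis that can be expressed through convex upper estimates of the normal cone and the singular subdifferentials. Weakly efficient solutions are treated as well.

2020 Mathematics Subject Classification: Primary 90C29; Secondary 90C46, 49J52.

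Key words and phrases: vector optimization, proper efficiency, second order tangent sets, intersection theorem, singular subdifferential, qualification condition.

## 1. Introduction and preliminaries

Geoffrion's properly efficient solutions [2] are the efficient solutions at which gains in one objective are bounded in proportion to losses in another. Necessary conditions for such solutions usually involve a separate derivative of each objective. When the objectives are not Lipschitz, these derivatives may be attained along different sequences, and a qualification condition is needed to combine them. This paper asks how weak that condition can be.

Throughout, $S\subset\mathbb R^n$ is closed, $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ are lower semicontinuous, and $\bar x\in S$. We study

$$\text{(VP)}\qquad \text{Minimize } f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in S.$$

With the notation recalled below, a direction $v\in K(S,\bar x)$ is *critical* if $f_i^T(\bar x;v)=0$ for all $i$. The cone of *singular multipliers* is

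$$Z(\bar x):=\Big\{(z_0,\dots,z_p)\ \Big|\ \sum_{i=0}^p z_i=0,\ z_0\in N(S,\bar x),\ z_i\in\partial^\infty f_i(\bar x),\ i\ge1\Big\}.$$

Lee and Kim [1, Theorem 3.2], building on Ward's intersection theorem [3] and on the first order results of Ward and Lee [4], assumed that

$$Z(\bar x)=\{0\}.\tag{1.1}$$

They proved that if $\bar x$ is properly efficient and $v$ is critical, then for each $i$,

$$\{y\mid d^2f_i^T(\bar x;v,y)<0,\ d^2f_j^T(\bar x;v,y)\le0,\ j\ne i\}\cap K^2(S,\bar x,v)=\emptyset.\tag{1.2}$$

Later second order conditions for proper efficiency, such as those in [5, 6], concern smooth or locally Lipschitz objectives, for which (1.1) is automatic. For non-Lipschitz data, the relevant progress is in the calculus of tangent sets. There (1.1) has been replaced by metric subregularity and its directional version; see Penot [7], Durea and Strugariu [8], Mohammadi, Mordukhovich and Sarabi [9, Theorem 6.5], and Gfrerer, Ye and Zhou [10, Proposition 5]. Directional subregularity is also the main qualification in the recent work of Mao and Ye [11]. Some known criteria allow nonzero singular multipliers [12, 13], but they work by implying subregularity.

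We prove (1.2) under a hypothesis that does not imply directional subregularity. Its simplest form is that there exist $s_1,\dots,s_p\in\mathbb R$ with

$$\sum_{i=1}^p s_i\langle z_i,v\rangle>0\quad\text{for all } z\in Z(\bar x)\setminus\{0\}.\tag{1.3}$$

Condition (1.1) is the case in which (1.3) is vacuous. Theorem 2.2 uses a smaller cone of multipliers and more test vectors than (1.3), and it bounds the second order trade-offs by Geoffrion's constant.

Section 3 contains converses for $v\ne0$. Suppose that only upper estimates of $N(S,\bar x)$ and $\partial^\infty f_i(\bar x)$ are given. Then (1.3), written for the estimates, is necessary and sufficient for (1.2) to hold in every problem that obeys them. We prove this when the resulting multiplier cone is convex, and also for arbitrary closed cones when $N(S,\bar x)$ is unrestricted.

The sufficiency proof combines two known ideas. One is that second order tangent sets are invariant under reparametrization of the parabola. The other is regularity with respect to a direction of perturbation, due to Gollan [14] and developed by Arutyunov, Avakov and Izmailov [15] and by Ngai and Théra [16]. Proposition 2.1 is a parabolic variant of their criteria. Reparametrization lets us displace the approximating points of the different sets relative to each other, and so supplies the required direction of perturbation.

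DEFINITION 1.1. The point $\bar x$ is *efficient* if no $x\in S$ satisfies $f(x)-f(\bar x)\in-\mathbb R^p_+\setminus\{0\}$. It is *weakly efficient* if no $x\in S$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}\mathbb R^p_+$. It is *properly efficient*, with constant $M>0$, if it is efficient and, whenever $x\in S$ and $f_i(x)<f_i(\bar x)$, there is $j\ne i$ with

$$f_i(\bar x)-f_i(x)\le M\,(f_j(x)-f_j(\bar x)).$$

In the next definitions $\Omega\subset\mathbb R^m$ is closed and $\bar u\in\Omega$.

DEFINITION 1.2. A *proximal normal* to $\Omega$ at $u$ is a vector $\lambda(u'-u)$, where $\lambda\ge0$ and $u$ is a point of $\Omega$ nearest to $u'$. The Mordukhovich *normal cone* $N(\Omega,\bar u)$ consists of the limits of proximal normals at points tending to $\bar u$. The *singular subdifferential* of $f_i$ is

$$\partial^\infty f_i(\bar x):=\{z\mid (z,0)\in N(\operatorname{epi}f_i,(\bar x,f_i(\bar x)))\}.$$

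REMARK 1.1 ([17, 6.6, 6.12, 6.14 and 6.41]). The mapping $N(\Omega,\cdot)$ has closed graph, and the normal cone to a product is the product of the normal cones. We also use the following Fritz John rule. If $u$ minimizes $\varphi$ on $\{u'\in\Omega\mid g(u')\le0\}$ and $\varphi,g$ are $C^1$ near $u$, then

$$-\lambda\nabla\varphi(u)-\mu\nabla g(u)\in N(\Omega,u)$$

for some $\lambda,\mu\ge0$, not both zero.

DEFINITION 1.3. For $d\in\mathbb R^m$ and $t>0$, put $\Omega^t:=2(\Omega-\bar u-td)/t^2$. The *second order contingent* and *adjacent sets* are the closed sets

$$K^2(\Omega,\bar u,d):=\{y\mid\liminf_{t\downarrow0}\operatorname{dist}(y,\Omega^t)=0\},$$

$$T^2(\Omega,\bar u,d):=\{y\mid\lim_{t\downarrow0}\operatorname{dist}(y,\Omega^t)=0\}.$$

For $d=0$ they are the contingent cone $K(\Omega,\bar u)$ and the adjacent cone $T(\Omega,\bar u)$.

We write $N^2(\Omega,\bar u,d,y)$ for the set of limits of vectors $\zeta_k\in N(\Omega^{t_k},y_k)$, where $t_k\downarrow0$, $y_k\in\Omega^{t_k}$ and $y_k\to y$.

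REMARK 1.2. We have $N(\Omega^t,y')=N(\Omega,\bar u+td+\frac12t^2y')$. Hence $N^2(\Omega,\bar u,d,y)$ is contained in the directional normal cone of Ginchev and Mordukhovich [18], on which it is modelled, and therefore in $N(\Omega,\bar u)$.

DEFINITION 1.4. Put

$$f_i^T(\bar x;v):=\inf\{r\mid(v,r)\in T(\operatorname{epi}f_i,(\bar x,f_i(\bar x)))\}.$$

For a critical direction $v$, put

$$E_i:=T^2(\operatorname{epi}f_i,(\bar x,f_i(\bar x)),(v,0)),\qquad d^2f_i^T(\bar x;v,y):=\inf\{r\mid(y,r)\in E_i\}.$$

Thus $E_i$ is the epigraph of $d^2f_i^T(\bar x;v,\cdot)$.

The following invariance is well known.

PROPOSITION 1.1. *The sets $K^2(\Omega,\bar u,d)$ and $T^2(\Omega,\bar u,d)$ are invariant under translation by $sd$ for every $s\in\mathbb R$.*

*Proof.* The map $t\mapsto\tau:=t+\frac12st^2$ is a homeomorphism between right neighborhoods of $0$, and $\tau/t\to1$. The assertion follows from the identity $\Omega^t=sd+(\tau/t)^2\Omega^\tau$. □

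## 2. Second order necessary optimality conditions

We begin with an intersection theorem. Let $\Omega_0,\dots,\Omega_p\subset\mathbb R^m$ be closed sets containing $\bar u$, and let $d\in\mathbb R^m$. The sets are *subtransversal in the direction $d$* if, for some $\kappa>0$,

$$\operatorname{dist}\Big(u,\bigcap_i\Omega_i\Big)\le\kappa\max_i\operatorname{dist}(u,\Omega_i)\tag{2.1}$$

for all $u=\bar u+td'$ with $t>0$ small and $d'$ near $d$. This is directional metric subregularity for an intersection. We shall test such an estimate only on configurations with a prescribed offset.

DEFINITION 2.1. Let $y\in\mathbb R^m$ and $\eta=(\eta_0,\dots,\eta_p)\in(\mathbb R^m)^{p+1}$. The sets are *regular at $y$ with offset $\eta$* if there are $\kappa,\delta>0$ such that, for all $t,\sigma\in(0,\delta]$,

$$\max_i\operatorname{dist}(y+\sigma\eta_i,\Omega_i^t)\le\delta\sigma\quad\Longrightarrow\quad\operatorname{dist}\Big(y,\bigcap_i\Omega_i^t\Big)\le\kappa\sigma.\tag{2.2}$$

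Taking $u=\bar u+td+\frac12t^2y$ shows that (2.1) implies regularity with offset $0$ at every $y$.

THEOREM 2.1 (Intersection Theorem). *Put $L_0:=K^2(\Omega_0,\bar u,d)$ and $L_i:=T^2(\Omega_i,\bar u,d)$ for $i\ge1$. Let $y\in\bigcap_{i=0}^pL_i$. Suppose that the sets are regular at $y$ with an offset $\eta$ such that $\eta_0\in K(L_0,y)$ and $\eta_i\in T(L_i,y)$ for $i\ge1$. Then*

$$y\in K^2\Big(\bigcap_{i=0}^p\Omega_i,\bar u,d\Big).$$

*Proof.* Take $\kappa,\delta$ from Definition 2.1. There are arbitrarily small $\sigma\in(0,\delta]$ such that $\operatorname{dist}(y+\sigma\eta_i,L_i)<\delta\sigma$ for all $i$. Fix one of them.

The inequality $\operatorname{dist}(y+\sigma\eta_i,\Omega_i^t)<\delta\sigma$ holds along a sequence $t_k\downarrow0$ for $i=0$, and for all small $t$ for $i\ge1$. By (2.2), for large $k$ the set $(\bigcap_i\Omega_i)^{t_k}$ contains a point within $\kappa\sigma$ of $y$. Any cluster point of these points belongs to $K^2(\bigcap_i\Omega_i,\bar u,d)$. This set is closed and $\sigma$ is arbitrarily small, so it contains $y$. □

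Regularity with an offset can be verified by a sign condition on normals.

PROPOSITION 2.1. *Suppose that $\sum_{i=0}^p\langle\zeta_i,\eta_i\rangle>0$ for every nonzero $(\zeta_0,\dots,\zeta_p)$ satisfying*

$$\sum_{i=0}^p\zeta_i=0,\qquad\zeta_i\in N^2(\Omega_i,\bar u,d,y),\quad i=0,\dots,p.\tag{2.3}$$

*Then the sets are regular at $y$ with offset $\eta$.*

*Proof.* In the Euclidean space $(\mathbb R^m)^{p+1}$, let $P$ be the orthogonal projection onto $H:=\{\zeta\mid\sum_i\zeta_i=0\}$. Its kernel consists of the points $(b,\dots,b)$.

Suppose that the conclusion is false. Fix $\varepsilon\in(0,1)$ and put

$$\kappa:=\|\eta\|+2/\varepsilon,\qquad\delta:=\varepsilon^2/(p+1).$$

Choose $t,\sigma\in(0,\delta]$ for which (2.2) fails, and let

$$A:=\prod_{i=0}^p\sigma^{-1}(\Omega_i^t-y).$$

The closed set $A$ contains a point $a^0$ with $\|a^0-\eta\|\le\varepsilon$. It contains no point $a$ with $Pa=0$ and $\|a\|\le\kappa$.

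Consider the problem

$$\begin{aligned}&\text{Minimize}&&\tau+\varepsilon^2\|a-a^0\|^2\\&\text{subject to}&&(a,\tau)\in A\times\mathbb R,\quad g(a,\tau):=\|P(a-\tau\eta)\|-\varepsilon\tau\le0.\end{aligned}$$

Every feasible point has $\tau\ge0$, and $(a^0,1)$ is feasible with value $1$. Hence there is a minimizer $(a,\tau)$, and it satisfies $\|a-a^0\|\le1/\varepsilon$. In particular $\|a\|\le\kappa$, so $Pa\ne0$ and therefore $\tau>0$. The constraint is active, since otherwise $\tau$ could be decreased. Thus

$$\nu:=\frac{P(a-\tau\eta)}{\varepsilon\tau}$$

is a unit vector of $H$, and $g$ is smooth near $(a,\tau)$ with $\nabla g(a,\tau)=(\nu,-\langle\nu,\eta\rangle-\varepsilon)$.

By Remark 1.1, there are $\lambda,\mu\ge0$, not both zero, such that

$$-2\lambda\varepsilon^2(a-a^0)-\mu\nu\in N(A,a),\qquad\lambda=\mu(\langle\nu,\eta\rangle+\varepsilon).$$

The second relation forces $\mu>0$, so we may take $\mu=1$. Then $0\le\lambda\le\|\eta\|+1$, and

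$$\langle-\nu,\eta\rangle\le\varepsilon,\qquad\operatorname{dist}(-\nu,N(A,a))\le2\varepsilon(\|\eta\|+1).$$

Moreover,

$$N(A,a)=\prod_iN(\Omega_i^t,y+\sigma a_i),\qquad t\le\varepsilon^2,\qquad\sigma\|a_i\|\le\varepsilon^2\|\eta\|+2\varepsilon.$$

Let $\varepsilon\downarrow0$ along a sequence for which $-\nu$ converges. The limit $\zeta$ is a unit vector satisfying (2.3) and $\langle\zeta,\eta\rangle\le0$. This contradicts the hypothesis. □

We now return to (VP) and fix a critical direction $v$. Call $(y,r)\in\mathbb R^n\times\mathbb R^p$ an *admissible pair* if

$$y\in K^2(S,\bar x,v),\qquad d^2f_i^T(\bar x;v,y)\le r_i,\quad i=1,\dots,p.$$

Then (1.2) holds for all $i$ if and only if no admissible pair has $r\in-\mathbb R^p_+\setminus\{0\}$.

For an admissible pair, define the cones of test vectors

$$W_0(y,r):=K(K^2(S,\bar x,v),y),$$

$$W_i(y,r):=\{w\mid(w,\rho)\in T(E_i,(y,r_i))\text{ for some }\rho\in\mathbb R\},\quad i\ge1.$$

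Let $Z(y,r)$ consist of the $(z_0,\dots,z_p)$ with $\sum_iz_i=0$, $z_0\in N^2(S,\bar x,v,y)$ and

$$(z_i,0)\in N^2(\operatorname{epi}f_i,(\bar x,f_i(\bar x)),(v,0),(y,r_i)),\quad i\ge1.$$

Remark 1.2 and Proposition 1.1 give

$$Z(y,r)\subset Z(\bar x),\qquad\mathbb Rv\subset W_i(y,r),\quad i=0,\dots,p.\tag{2.4}$$

Our qualification condition at $(y,r)$ is the following.

**(Q)** There are $w_i\in W_i(y,r)$, $i=0,\dots,p$, such that $\sum_{i=0}^p\langle z_i,w_i\rangle>0$ for all $z\in Z(y,r)\setminus\{0\}$.

As in [1, 4], we use the closed sets

$$S_0:=S\times\mathbb R^p,\qquad S_i:=\{(x,\alpha)\in\mathbb R^n\times\mathbb R^p\mid f_i(x)\le\alpha_i\},\quad i\ge1.$$

THEOREM 2.2. *Let $v$ be critical and let $(y,r)$ be an admissible pair. Assume that (Q) holds at $(y,r)$, or that $S_0,\dots,S_p$ are subtransversal at $(\bar x,f(\bar x))$ in the direction $(v,0)$.*

*(i) If $\bar x$ is properly efficient with constant $M$, then for each $i$ with $r_i<0$ there is $j\ne i$ such that*

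$$-r_i\le Mr_j.$$

*In particular, $r\notin-\mathbb R^p_+\setminus\{0\}$.*

*(ii) If $\bar x$ is weakly efficient, then $\max_ir_i\ge0$.*

*Proof.* We apply Theorem 2.1 to the sets $S_i$ at the point $(y,r)$, with $\bar u=(\bar x,f(\bar x))$ and $d=(v,0)$. Up to the order of coordinates, each $S_i$ is the product of $S$ or $\operatorname{epi}f_i$ with a Euclidean space. Hence

$$L_0=K^2(S,\bar x,v)\times\mathbb R^p,\qquad L_i=\{(y',r')\mid(y',r'_i)\in E_i\},$$

and $(y,r)$ belongs to every $L_i$. In the subtransversal case we use the offset $0$.

Suppose that (Q) holds. Choose $\rho_i$ with $(w_i,\rho_i)\in T(E_i,(y,r_i))$, and put

$$\eta_0:=(w_0,0),\qquad\eta_i:=(w_i,\rho_ie_i),$$

where $e_i$ is the $i$th unit vector of $\mathbb R^p$. These vectors satisfy the tangency requirements of Theorem 2.1.

Any solution of (2.3) has the form $\zeta_0=(z_0,0)$, $\zeta_i=(z_i,\beta_ie_i)$, where $z_0\in N^2(S,\bar x,v,y)$ and

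$$(z_i,\beta_i)\in N^2(\operatorname{epi}f_i,(\bar x,f_i(\bar x)),(v,0),(y,r_i)).$$

Since $\sum_i\zeta_i=0$, all $\beta_i$ vanish and $z\in Z(y,r)$. If $\zeta\ne0$, it follows that

$$\sum_i\langle\zeta_i,\eta_i\rangle=\sum_i\langle z_i,w_i\rangle>0.$$

By Proposition 2.1, the sets are regular at $(y,r)$ with offset $\eta$.

In both cases Theorem 2.1 yields $t_k\downarrow0$ and $(y_k,r^k)\to(y,r)$ such that $x_k:=\bar x+t_kv+\frac12t_k^2y_k$ lies in $S$ and

$$f_l(x_k)-f_l(\bar x)\le\tfrac12t_k^2r_l^k,\qquad l=1,\dots,p.$$

If every $r_l$ is negative, then $\bar x$ is not weakly efficient. This proves (ii).

For (i), let $r_i<0$. Then $f_i(x_k)<f_i(\bar x)$ for large $k$. Along a subsequence, the index $j$ of Definition 1.1 is constant, and

$$-\tfrac12t_k^2r_i^k\le f_i(\bar x)-f_i(x_k)\le M(f_j(x_k)-f_j(\bar x))\le\tfrac12Mt_k^2r_j^k.$$

Divide by $t_k^2/2$ and pass to the limit. □

REMARK 2.1. Since $x_k\to\bar x$, the theorem also holds for local solutions. The subtransversal case is the standard argument of [7]–[10], included to show that Theorem 2.1 covers it. The new case is (Q).

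The first corollary contains Theorems 3.2 and 3.3 of [1].

COROLLARY 2.1. *Let $v$ be critical and assume (1.3). If $\bar x$ is properly efficient, then (1.2) holds for each $i$. If $\bar x$ is weakly efficient, then*

$$\{y\mid d^2f_i^T(\bar x;v,y)<0,\ i=1,\dots,p\}\cap K^2(S,\bar x,v)=\emptyset.$$

*Condition (1.3) holds, whatever the closed set $S$, if each set $\partial^\infty f_i(\bar x)\setminus\{0\}$ lies in $\{z\mid\langle z,v\rangle>0\}$ or in $\{z\mid\langle z,v\rangle<0\}$. The side may depend on $i$.*

*Proof.* By (2.4), the vectors $w_0=0$ and $w_i=s_iv$ verify (Q) at every admissible pair. For the last assertion, choose $s_i=\pm1$ according to the side. Every nonzero singular multiplier has $z_i\ne0$ for some $i\ge1$, so (1.3) follows. □

When the second order derivatives are upper semicontinuous, any open half-space will do.

COROLLARY 2.2. *Let $\bar x$ be properly efficient, let $v$ be critical, and let each $d^2f_i^T(\bar x;v,\cdot)$ be upper semicontinuous. Suppose that some $w_1,\dots,w_p\in\mathbb R^n$ satisfy $\sum_{i=1}^p\langle z_i,w_i\rangle>0$ for all $z\in Z(\bar x)\setminus\{0\}$. Then (1.2) holds for each $i$.*

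*Proof.* Suppose that $(y,r)$ is admissible with $r\in-\mathbb R^p_+$ and $r_i<0$. For $\varepsilon>0$ put $r^\varepsilon:=r+(\varepsilon,\dots,\varepsilon)$. Each $(y,r_l^\varepsilon)$ is interior to $E_l$, so $W_l(y,r^\varepsilon)=\mathbb R^n$ for $l\ge1$. Thus (Q) holds at $(y,r^\varepsilon)$. Theorem 2.2 gives $-r_i-\varepsilon\le M\varepsilon$ for all small $\varepsilon$, which is impossible. □

The first order condition [1, Corollary 3.2] improves in the same way.

COROLLARY 2.3. *Let $\bar x$ be properly efficient and $f_i^T(\bar x;0)=0$ for all $i$. Let $y\in K(S,\bar x)$, and assume (1.3) with $y$ in place of $v$. If $f_i^T(\bar x;y)\le0$ for all $i$, then $f_i^T(\bar x;y)=0$ for all $i$.*

*Proof.* Take $v=0$. Then $E_i=\operatorname{epi}f_i^T(\bar x;\cdot)$ is a cone, so $\pm(y,r_i)\in T(E_i,(y,r_i))$ for every admissible pair $(y,r)$. Hence (Q) holds with $w_0=0$ and $w_i=s_iy$, and Theorem 2.2(i) applies. □

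The following example separates (1.3) from the earlier hypotheses.

EXAMPLE 2.1. For $k\ge1$, put $a_k:=k^{-1/2}$ and $b_k:=a_k-4^{-k}$. Define two closed unions of rays in $\mathbb R^2$:

$$S:=\{x\mid x_2\ge0,\ x_1-x_2\in\{0,a_1,a_2,\dots\}\},$$

$$A:=\{x\mid x_2\ge0,\ x_1+x_2\in\{0,b_1,b_2,\dots\}\}.$$

Let $f_1(x):=-x_1^2$ on $A$ and $f_1(x):=1-x_1^2$ off $A$. Let $f_2(x):=\|x\|^4$. The point $\bar x=0$ is efficient, being the only minimizer of $f_2$.

Take $v=(1,0)$. The point $tv$ is within $O(t^3)$ of both $S$ and $A$. Hence $v$ is critical, and

$$0\in K^2(S,0,v),\qquad d^2f_1^T(0;v,0)=-2,\qquad d^2f_2^T(0;v,0)=0.$$

Thus (1.2) fails.

Near the origin, $\operatorname{epi}f_1$ is the image of $A\times\mathbb R_+$ under $(x,\alpha)\mapsto(x,\alpha-x_1^2)$. Therefore $\partial^\infty f_1(0)=N(A,0)$. Also $\partial^\infty f_2(0)=\{0\}$. Since

$$S+\mathbb R_+(1,1)\subset S,\qquad A+\mathbb R_+(-1,1)\subset A,$$

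every singular multiplier has the form $(-\xi,\xi,0)$ with $\xi_1\ge|\xi_2|$. So (1.3) holds with $s_1=1$, and Corollary 2.1 shows that $0$ is not properly efficient.

Taking normals at the endpoints $(a_k,0)$ and $(b_k,0)$ shows that $(-v,v,0)$ belongs to $Z(y,r)$ for $y=0$ and $r=(-2,0)$. Hence (1.1) fails, and so do its directional and parabolic versions.

Finally, consider $u_k:=((a_k,0),(-b_k^2,a_k^4))$, for which $u_k/a_k\to(v,0)$. This point lies in $S_0\cap S_2$ and is within $4^{-k}$ of $S_1$. Any $(x,\alpha)\in S_0\cap S_1$ near the origin has $x\in S\cap A$. The equations $x_1-x_2=a_k$ and $x_1+x_2=b_k$ cannot both hold, because $x_2\ge0$. Consequently, for some $c>0$ and all large $k$,

$$\operatorname{dist}(u_k,S_0\cap S_1\cap S_2)\ge ck^{-3/2}.$$

Thus (2.1) fails in the direction $(v,0)$, even if the maximum on its right side is raised to an arbitrary positive power. □

## 3. Converses of Theorem 2.2 and Corollary 2.1

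Fix $v\ne0$ and closed cones $N_0,\dots,N_p\subset\mathbb R^n$ containing the origin. Put

$$Z:=\Big\{z\in N_0\times\dots\times N_p\ \Big|\ \sum_{i=0}^pz_i=0\Big\}.$$

We say that (VP) is *of type $(N_0,\dots,N_p)$ at $\bar x$* if $v$ is critical at $\bar x$ and

$$N(S,\bar x)\subset N_0,\qquad\partial^\infty f_i(\bar x)\subset N_i,\quad i\ge1.$$

THEOREM 3.1. *Let $v\neq0$, and suppose that $Z$ is convex, as it is when all $N_i$ are convex. Let $V_0,\dots,V_p$ be convex cones containing $\mathbb Rv$. The following are equivalent.*

*(a) There are $w_i\in V_i$ with $\sum_{i=0}^p\langle z_i,w_i\rangle>0$ for all $z\in Z\setminus\{0\}$.*

*(b) For every problem of type $(N_0,\dots,N_p)$ at a properly efficient point, each admissible pair with $V_i\subset W_i(y,r)$, $i=0,\dots,p$, satisfies $r\notin-\mathbb R^p_+\setminus\{0\}$.*

*(c) For every problem of this type at a weakly efficient point, each such pair satisfies $\max_ir_i\ge0$.*

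*If (a) fails, then (b) and (c) fail for a problem whose objectives are differentiable everywhere.*

When all $V_i=\mathbb Rv$, the inclusions $V_i\subset W_i(y,r)$ are automatic by (2.4). Then (b) is the conclusion (1.2). Eliminating $z_0$ shows that (a) is (1.3) with $Z$ in place of $Z(\bar x)$.

All our counterexamples come from one construction, which does not use the convexity of $Z$. Call a $C^1$ function $\Psi:\mathbb R^n\setminus\{0\}\to[0,1]$ *adapted to $N_i$* if, for some constant $C$,

$$\operatorname{dist}(\nabla\Psi(x),N_i)\le C/\|x\|\quad\text{for all }x\ne0.$$

LEMMA 3.1. *Let $V_0,\dots,V_p$ be cones containing $\mathbb Rv$. Let $S$ be closed, with $0\in S$, $N(S,0)\subset N_0$ and $V_0\subset K^2(S,0,v)$. For $i\ge1$, let $\Psi_i$ be a function adapted to $N_i$, or the minimum of two such functions. Assume that*

*(A) $\sum_{i=1}^p\Psi_i\ge1$ on $S\setminus\{0\}$;*

*(B) for each $i\ge1$ and $y\in V_i$, there are $y_t\to y$ such that $\Psi_i(tv+\frac12t^2y_t)=0$ for all small $t>0$.*

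*Put $f_i(0):=0$ and $f_i(x):=\|x\|^2(p\Psi_i(x)-1)$ for $x\ne0$. Then the problem is of type $(N_0,\dots,N_p)$ at $0$, and $0$ is properly efficient. Moreover, the pair $(0,r)$ with all $r_i=-2\|v\|^2$ is admissible, and $V_i\subset W_i(0,r)$ for all $i$.*

*Proof.* Since $|f_i(x)|\le p\|x\|^2$, each $f_i$ is continuous and has zero derivative at $0$. Also $0\in K^2(S,0,v)$ implies $v\in K(S,0)$. Hence $v$ is critical.

By (A), $\sum_if_i\ge0$ on $S$. So if $x\in S$ and $f_i(x)<0$, some $j\ne i$ satisfies $-f_i(x)\le pf_j(x)$. Thus $0$ is properly efficient.

By (B), $V_i\times\{-2\|v\|^2\}\subset E_i$. Together with $V_0\subset K^2(S,0,v)$, this proves the assertions about $(0,r)$.

It remains to estimate $\partial^\infty f_i(0)$. If $\Psi_i$ is adapted to $N_i$, then $f_i$ is differentiable everywhere and

$$\operatorname{dist}(\nabla f_i(x),N_i)=O(\|x\|).$$

Every nonzero proximal normal to $\operatorname{epi}f_i$ is based at a point $(x,f_i(x))$ and is a positive multiple of $(\nabla f_i(x),-1)$. Hence every $z\in\partial^\infty f_i(0)$ is a limit of vectors $\lambda_k\nabla f_i(x_k)$ with $x_k\to0$, $\lambda_k\ge0$ and $\lambda_k\to0$. Since $N_i$ is a closed cone, $z\in N_i$.

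If $\Psi_i$ is the minimum of two adapted functions, then $\operatorname{epi}f_i$ is the union of two epigraphs of the kind just considered. A proximal normal to a union is a proximal normal to any member containing the base point, so the same conclusion holds. □

We fix two smooth functions with values in $[0,1]$. The function $\psi$ is nondecreasing on $\mathbb R$, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. The function $\chi$ is supported in $[\frac12,2]$ and satisfies

$$\sum_{k\in\mathbb Z}\chi(2^ks)=1\quad\text{for all }s>0.$$

In particular, $\chi(1)=1$.

*Proof of Theorem 3.1.* Since $Z(y,r)\subset Z$, Theorem 2.2 shows that (a) implies (b) and (c).

Suppose that (a) fails, so that $Z\ne\{0\}$. Let $B\subset Z$ be the convex hull of the unit vectors of $Z$. This set is compact. Put $V:=\prod_iV_i$ and let $V^\circ$ be its polar cone.

If $B\cap V^\circ$ were empty, strict separation would give $w\in\operatorname{cl}V$ with $\langle\cdot,w\rangle>0$ on $B$. By compactness we could take $w\in V$, and (a) would hold. So $B$ meets $V^\circ$. If $0\in B$, then $0$ is a convex combination of unit vectors of $Z$, and the convex cone $Z$ contains a line. Hence there is $z\in Z\setminus\{0\}$ such that

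$$z\in V^\circ\qquad\text{or}\qquad-z\in Z.$$

The set $I:=\{i\ge1\mid z_i\ne0\}$ is nonempty. Put $\Psi_i:=0$ for $i\notin I$. In each of the two cases we construct $S$ and adapted functions $\Psi_i$, $i\in I$, satisfying the hypotheses of Lemma 3.1. The lemma then disproves (b) and (c) with differentiable objectives.

*Case 1: $z\in V^\circ$.* Here $\langle z_i,y\rangle\le0$ for $y\in V_i$, and in particular $\langle z_i,v\rangle=0$. Put

$$S:=\{x\mid\langle z_0,x\rangle\le0\},\qquad\Psi_i(x):=\psi\big(\langle z_i,x\rangle/\|x\|^3\big),\quad i\in I.$$

Then $N(S,0)=\mathbb R_+z_0\subset N_0$ and $V_0\subset K^2(S,0,v)$. With $\theta:=\langle z_i,x\rangle/\|x\|^3$, we have

$$\nabla\Psi_i(x)=\psi'(\theta)\Big(\frac{z_i}{\|x\|^3}-\frac{3\theta x}{\|x\|^2}\Big).$$

Since $\psi'$ is nonnegative and vanishes for $|\theta|>1$, the function $\Psi_i$ is adapted to $N_i$.

For $x\in S\setminus\{0\}$ we have $\sum_{i\in I}\langle z_i,x\rangle\ge0$, so $\Psi_i(x)=1$ for some $i\in I$. This is (A).

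For $y\in V_i$, take $y_t:=y-\sqrt t\,z_i$. At $x=tv+\frac12t^2y_t$ we have

$$\langle z_i,x\rangle\le-\tfrac12t^{5/2}\|z_i\|^2,\qquad\|x\|^3=O(t^3).$$

Thus $\theta\to-\infty$, which proves (B).

*Case 2: $-z\in Z$.* Here $\mathbb Rz_i\subset N_i$ for every $i$. Put

$$D:=\{0\}\cup\{\pm4^l\mid l\in\mathbb Z\},\qquad S:=\{x\mid\langle z_0,x\rangle\in D\}.$$

The set $S$ is closed and invariant under translations orthogonal to $z_0$. Hence $N(S,0)\subset\mathbb Rz_0\subset N_0$.

For any $y$, the polynomial $t\mapsto\langle z_0,tv+\frac12t^2y\rangle$ vanishes at $0$. Either it vanishes identically or, by the intermediate value theorem, it takes values in $D$ at arbitrarily small $t>0$. Thus $K^2(S,0,v)=\mathbb R^n$.

Choose one index of $I$ and put $\theta_i:=\frac13$ for that index. Put $\theta_i:=0$ for the other indices of $I$. Let $\phi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, with $\phi(0)=0$ and $\phi(s)=1$ whenever $\operatorname{dist}(s,\mathbb Z)\ge1/(12p)$. Define

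$$\Psi_i(x):=\sum_{k\in\mathbb Z}\chi(2^k\|x\|)\,\phi\big(16^k\langle z_i,x\rangle-\theta_i\big),\quad i\in I.$$

The sum is locally finite on $\mathbb R^n\setminus\{0\}$. Differentiating the factors $\phi$ produces multiples of $z_i$. Differentiating the factors $\chi$ produces terms of total size $O(1/\|x\|)$. Hence $\Psi_i$ is adapted to $N_i$.

Let $x\in S\setminus\{0\}$ and $k\in\mathbb Z$. The number $16^k\langle z_0,x\rangle$ belongs to $D$, so it is within $\frac14$ of an integer. Therefore

$$\sum_{i\in I}\big(16^k\langle z_i,x\rangle-\theta_i\big)=-16^k\langle z_0,x\rangle-\tfrac13$$

is at distance at least $\frac1{12}$ from $\mathbb Z$. Some summand is then at distance at least $1/(12p)$ from $\mathbb Z$, so

$$\sum_{i\in I}\phi\big(16^k\langle z_i,x\rangle-\theta_i\big)\ge1.$$

Multiplying by $\chi(2^k\|x\|)$ and summing over $k$ gives (A).

For (B), let $i\in I$, $y\in\mathbb R^n$ and $x:=tv+\frac12t^2y$ with $t>0$ small. Choose $k$ with $4\|x\|\le2^{-k}<8\|x\|$. Moving $x$ along $z_i$ by at most $16^{-k}/\|z_i\|=O(t^4)$, we reach a point $x'$ with

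$$16^k\langle z_i,x'\rangle\in\theta_i+\mathbb Z.$$

Since $16\theta_i\in\theta_i+\mathbb Z$, this relation remains true with any $l\ge k$ in place of $k$. For small $t$ we have $0<\|x'\|\le2\|x\|$, so $\chi(2^l\|x'\|)=0$ for $l<k$. Hence $\Psi_i(x')=0$, and (B) holds with $y_t:=y+2(x'-x)/t^2$. □

REMARK 3.1. Let $Z(\bar x)$ be convex. The separation argument above shows that (1.3) fails exactly when $Z(\bar x)$ contains a line or a nonzero $z$ all of whose components are orthogonal to $v$. So these are the only singular multipliers that need to be excluded.

When the constraint set is unrestricted, no convexity is needed.

THEOREM 3.2. *Let $v\ne0$ and $N_0=\mathbb R^n$, and let $N_1,\dots,N_p$ be arbitrary closed cones containing the origin. The following are equivalent.*

*(a) For each $i\ge1$, the set $N_i\setminus\{0\}$ lies in one of the two open half-spaces bounded by $v^\perp$.*

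*(b) For every problem of type $(N_0,\dots,N_p)$ at a properly efficient point, (1.2) holds for each $i$.*

*Proof.* Corollary 2.1 shows that (a) implies (b).

Suppose that (a) fails, say for $N_1$. We use Lemma 3.1 with all $V_i=\mathbb Rv$. If $N_1$ contains a nonzero vector $\xi$ orthogonal to $v$, the construction of Case 1 applies to $z=(-\xi,\xi,0,\dots,0)$.

Otherwise there are $\xi,\xi'\in N_1$ with $\langle\xi,v\rangle>0>\langle\xi',v\rangle$. Put

$$c_k:=8^{-k}v/\|v\|,\qquad S:=\{0,c_1,c_2,\dots\}.$$

Then $0\in K^2(S,0,v)$, so $\mathbb Rv\subset K^2(S,0,v)$ by Proposition 1.1. For $\zeta\in\{\xi,\xi'\}$, define

$$\Psi^\zeta(x):=\sum_{k\ge1}\chi(8^k\|x\|)\,\psi\big(8^{3k}\langle\zeta,x-c_k\rangle\big).$$

The summands have disjoint supports. Since $\psi'\ge0$, both functions are adapted to $N_1$. Put $\Psi_1:=\min\{\Psi^\xi,\Psi^{\xi'}\}$ and $\Psi_i:=0$ for $i\ge2$. Then $\Psi_1(c_k)=1$, so (A) holds.

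Suppose that $\tau>0$ and $\Psi_1(\tau v)\ne0$. Then some $k$ satisfies both

$$\langle\xi,\tau v-c_k\rangle>-8^{-3k}\qquad\text{and}\qquad\langle\xi',\tau v-c_k\rangle>-8^{-3k}.$$

Because $\langle\xi,v\rangle$ and $\langle\xi',v\rangle$ have opposite signs, this forces $\|\tau v-c_k\|\le C8^{-3k}$ with $C$ independent of $k$. Consequently, for every small $\tau>0$, there is a zero of $\Psi_1$ on $\mathbb R_+v$ within $O(\tau^3)$ of $\tau v$. This gives (B) for $y\in\mathbb Rv$, and Lemma 3.1 disproves (b). □

REMARK 3.2. The sufficiency results of Section 2 need no convexity and allow $v=0$. We do not claim that the sign condition is necessary when $v=0$, or when $Z$ is nonconvex and $N_0\ne\mathbb R^n$.
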